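\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Combined incentives for two-path information sharing: a short proof and the exact price of anarchy for two user groups of equal size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Travellers who pool the information they collect gain from spreading over different paths, but each of them prefers the cheapest one. Li, Courcoubetis and Duan studied this conflict for two paths with fixed costs, two user types of equal mass, and a nondecreasing concave content function. Their main efficiency guarantee is that the optimal combination of side payments and content restriction secures at least $0.7$ of the optimal social welfare, whereas either incentive alone guarantees only $1/2$. Their proof ends in three nonlinear minimisations over three variables. We give a short proof in the same model that replaces these minimisations by one accounting identity and the inequality of arithmetic and geometric means. It yields the larger constant $(8-2\sqrt2)/7\approx0.7388$. An instance in which the low type places no value on content shows that this constant is exact.
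\end{abstract}

\section{Introduction}
Many mobile applications gather observations from travelling users and return the aggregate to the whole community. Observations made along one path overlap, so the aggregate is richer when the users take different paths. A single user adds almost nothing to it, however, and pays her own travel cost in full. Left alone, everybody takes the cheapest path.

The loss caused by selfish choices is usually measured by the price of anarchy ($PoA$) \cite{KP}, which has been studied extensively for congestion \cite{RT}. Li, Courcoubetis and Duan \cite{LCD} introduced a routing game in which the externality is instead the positive one of shared content. They proposed two ways of discouraging the cheap path: charging its users in order to subsidise the others, and withholding part of the content from its users. For two user types of equal mass, each incentive has $PoA$ equal to $1/2$. Their strongest guarantee for heterogeneous users, and the subject of this paper, is that the optimal combination of the two has $PoA$ at least $0.7$ \cite[Proposition~5]{LCD}. Later work has moved to other models. S.~Li and Duan \cite{SLD} analyse the two kinds of incentive separately for many paths and path-dependent preferences, and H.~Li and Duan \cite{HLD} study selective disclosure of traffic information. We know of no other proof of the $0.7$ bound and of no earlier improvement.

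The proof in \cite{LCD} compares the optimum with a few particular designs. It turns each comparison into a bound on the travel cost and then eliminates parameters. What remains is to minimise three maxima of rational functions in three variables, and the outcome of these minimisations is reported without a derivation.

We take from that proof the kinds of design to compare, the chord estimates for the content function, and the case distinction at flow $1/4$. The difference lies in how the comparisons are combined. We write the achieved welfare as the welfare loss plus three nonnegative terms, and use the designs to bound these terms by the loss itself. When the target flow $\delta$ exceeds $1/4$, we also run the design that excludes the low type at flow $1/2-\delta$, where \cite{LCD} uses $1/4$. No elimination or numerical work is then needed, and no result of \cite{LCD} is assumed.

Our results, for two paths with fixed costs, two types of equal mass and a nondecreasing concave content function, are the following.
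\begin{itemize}
\item The optimal combined mechanism achieves at least $(8-2\sqrt2)/7>0.7$ of the social optimum (Theorem~\ref{main}). As in \cite{LCD}, the planner chooses which users to retain, subject to their participation constraints.
\item This constant is exact, and it is attained when the low valuation is zero (Proposition~\ref{tight}). The same argument recovers the value $1/2$ for each incentive alone. This part is not needed for the lower bound.
\end{itemize}

Section~\ref{model} sets out the game. Sections~\ref{pay} and~\ref{restrict} compute the welfare of the designs we use. Section~\ref{combined} proves the bound and its tightness, and Section~\ref{conclusion} closes the paper.

\section{System Model and Problem Formulation}\label{model}
We use the heterogeneous model of \cite{LCD}. A unit mass of non-atomic users chooses between an $H$-path of cost $c_H>0$ and an $L$-path of cost zero. Half of the users are of type 1 and half of type 2. A type-$i$ user values a unit of content at $\theta_i$, where $0\le\theta_1\le\theta_2$ and $\theta_2>0$. Rescaling valuations and costs together changes no welfare ratio, so we take
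\[
\theta_2=2,\qquad \theta_1=2\alpha,\qquad \theta_0:=\frac{\theta_1+\theta_2}{2}=1+\alpha,\qquad \alpha\in[0,1].
\]

A mass $x$ of users on one path collects content $Q_1(x)$. We assume that $Q_1$ is nondecreasing and concave on $[0,1]$ with $Q_1(0)=0<Q_1(1)$. These are the properties used in the proof of \cite[Proposition~5]{LCD}. If a mass $b$ participates and a mass $x\le b$ takes the $H$-path, the total content is
\[
Q(x,b)=Q_1(x)+Q_1(b-x).
\]
Monotonicity and concavity give
\begin{equation}\label{Qmax}
Q(x,b)\le Q(x,1)\le\overline Q:=Q(\tfrac12,1).
\end{equation}
A planner who dictates all routes obtains the social welfare
\[
SW(x)=\theta_0Q(x,1)-xc_H,
\]
whose supremum is the social optimum $SW^*$. Since $Q(x,1)=Q(1-x,1)$, it suffices to take this supremum over $x\le1/2$.

\emph{Combined Mechanism:} The planner announces a coefficient $a\in[0,1]$ and a real function $h$. Each $L$-path participant sees a fraction $a$ of the content and pays $xh(x)/b$. Each $H$-path participant sees all the content and receives $(b-x)h(x)/b$.

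This is the mechanism of \cite{LCD}, with its fee $g(x)$ written as $xh(x)/b$. The budget is balanced, and the rules do not refer to the users' private types. A non-participant has payoff zero, and a type-$i$ participant has payoff
\[
u_i(L)=a\theta_iQ(x,b)-\frac xb\,h(x),\qquad
u_i(H)=\theta_iQ(x,b)-c_H+\frac{b-x}{b}\,h(x).
\]
Hence
\begin{equation}\label{gap}
u_i(H)-u_i(L)=(1-a)\theta_iQ(x,b)-c_H+h(x).
\end{equation}

\begin{definition}
A set of participants of mass $b>0$, with a path for each, is an equilibrium if every participant has nonnegative payoff, no participant gains by changing path, and no other user gains by joining. Its welfare is the total payoff of the users.
\end{definition}

Stability costs nothing, by a device of \cite{LCD}. Given an equilibrium with flow $\hat x$, keep $h(\hat x)$ and reset $h$ to $M$ below $\hat x$ and to $-M$ above $\hat x$, where $M>c_H+2\overline Q$. By \eqref{gap}, all participants then strictly prefer $H$ when $x<\hat x$ and $L$ when $x>\hat x$. For these participants, $\hat x$ is therefore stable and is the only equilibrium flow. It also determines the welfare: if $a<1$ and $\theta_1<\theta_2$, then \eqref{gap} makes type 2 fill the $H$-path first, and otherwise the assignment of types to paths does not matter.

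We may thus define $SW_{ag}$ as the supremum of the equilibrium welfare over all combined mechanisms, and
\[
PoA_{ag}=\inf_{\alpha,\,c_H,\,Q_1}\frac{SW_{ag}}{SW^*}.
\]
Requiring $a=1$ (side payments only) defines $SW_g$ and $PoA_g$ in the same way. Requiring $h\equiv0$ (content restriction only) defines $SW_a$ and $PoA_a$. All the designs used for our lower bound are among those over which \cite[Section~V]{LCD} optimises, so the bound applies to the mechanism selected there.

\subsection{The Game without Incentives}
For $a=1$ and $h\equiv0$, every user strictly prefers the $L$-path and is willing to participate. Since $Q(x,1)\le2Q_1(1)$, we get
\begin{equation}\label{base}
\min\{SW_{ag},SW_g,SW_a\}\ge SW(0)=\theta_0Q_1(1)\ge\tfrac12SW^*.
\end{equation}

\section{Welfare from Side Payments}\label{pay}
Let $a=1$, and let $h(x)=c_H$ at the target flow $x$. All participants are then indifferent between the paths and share the travel cost equally. On either path, type $i$ obtains
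\begin{equation}\label{share}
\theta_iQ(x,b)-xc_H/b.
\end{equation}

\begin{lemma}\label{side}
(i) If $x\in[0,\frac12]$ and $xc_H\le2\alpha Q(x,1)$, then $SW_{ag}\ge SW(x)$.

(ii) For every $x\in[0,\frac12]$, we have $SW_{ag}\ge Q(x,\frac12)-xc_H$.
\end{lemma}
\begin{IEEEproof}
In (i), the payoff \eqref{share} with $b=1$ is nonnegative for both types, so full participation with flow $x$ is an equilibrium.

In (ii), we may assume that the right-hand side is positive. If the hypothesis of (i) holds, the claim follows from $SW(x)\ge Q(x,\frac12)-xc_H$. If it fails, the payoff \eqref{share} with $b=\frac12$ is negative for type 1, and equals $2Q(x,\frac12)-2xc_H>0$ for type 2. Participation by type 2 alone is then an equilibrium with the stated welfare.
\end{IEEEproof}

\section{Welfare from Content Restriction}\label{restrict}
Withholding content hurts type 2 at least as much as type 1. It can therefore separate the types with no money changing hands at the equilibrium.

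\begin{lemma}\label{content}
$SW_{ag}\ge\theta_0(\overline Q-c_H/2)$.
\end{lemma}
\begin{IEEEproof}
We may assume $c_H<2\overline Q$. Let $a=1-c_H/(2\overline Q)$ and $h(\frac12)=0$, and send type 2 along $H$ and type 1 along $L$. By \eqref{gap}, type 2 is indifferent and type 1 weakly prefers $L$. Type $i$ obtains $a\theta_i\overline Q\ge0$. This is an equilibrium of welfare $a\theta_0\overline Q=\theta_0(\overline Q-c_H/2)$.
\end{IEEEproof}

\section{Price of Anarchy of the Combined Mechanism}\label{combined}
\subsection{The Welfare Guarantee}
The two lemmas and \eqref{base} are all that we need to know about the game.

\begin{theorem}\label{main}
In the model of Section~\ref{model}, with two types of equal mass and $Q_1$ nondecreasing and concave,
\[
SW_{ag}\ge\frac{8-2\sqrt2}{7}\,SW^*.
\]
In particular, $PoA_{ag}>0.7$.
\end{theorem}
\begin{IEEEproof}
Write $W=SW_{ag}$ and fix $\delta\in[0,\frac12]$. Let $s=Q_1(\delta)$ and $t=Q_1(1-\delta)$, so that $s\le t$, and put
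\[
K=\delta c_H,\qquad D=SW(\delta)-W,\qquad G=W-\theta_0t.
\]
Thus $K$ is the travel cost of the flow $\delta$, $D$ is the loss relative to that flow, and $G$ is the gain over its $L$-path content alone. Since $\bigl(1+\frac1{2\sqrt2}\bigr)^{-1}=\frac{8-2\sqrt2}{7}$, it suffices to prove $W\ge2\sqrt2D$.

Suppose that $W<2\sqrt2D$. By \eqref{base} we have $D>0$, $\delta>0$ and $G\ge0$. From $SW(\delta)=\theta_0(s+t)-K$ we get $\theta_0s=D+K+G$, and so
\begin{equation}\label{identity}
W=D+K+2G+\theta_0(t-s).
\end{equation}
All the terms are nonnegative and $W<3D$. Hence $K<2D$ and $G<D$.

\emph{Full participation.} For $r\in[0,1]$, concavity and monotonicity give $Q(r\delta,1)\ge rs+t$. Lemma~\ref{side}(i) at $x=r\delta$ therefore shows that
\[
rK\le2\alpha(t+rs)\quad\Longrightarrow\quad G\ge r(\theta_0s-K)=r(D+G).
\]
At $r=\frac12$ the conclusion is false, so the hypothesis is false too. In particular $2\alpha t/K<\frac12$, and at $r=2\alpha t/K$ the hypothesis is true. These two choices of $r$ yield
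\begin{equation}\label{full}
K>2\alpha(2t+s),\qquad G\ge\frac{2\alpha tD}{K}.
\end{equation}

\emph{Content restriction.} Lemma~\ref{content} and $\overline Q\ge s+t$ give $D+K\le\theta_0c_H/2$, that is,
\begin{equation}\label{res}
2\delta(D+K)\le\theta_0K.
\end{equation}

It remains to apply Lemma~\ref{side}(ii) at $x=\min\{\delta,\frac12-\delta\}$.

\emph{Case 1: $\delta\le\frac14$.} Let $v=1-2\delta\ge\frac12$ and $\lambda=2\alpha t/D$. By \eqref{full} and $K<2D$, we have $\lambda\in[0,1]$. The point $\frac12-\delta$ lies in $[\delta,1-\delta]$, so concavity gives $Q_1(\frac12-\delta)\ge t-\frac{t-s}{2v}$. Hence $W\ge s+t-\frac{t-s}{2v}-K$, which rearranges to
\[
\frac{t-s}{2v}\ge D-\alpha(s+t)\ge(1-\lambda)D.
\]
Substituting this and $G\ge\lambda D^2/K$ into \eqref{identity}, we obtain
\begin{equation}\label{mix}
W\ge\lambda\Bigl[D+K+\frac{2D^2}{K}\Bigr]+(1-\lambda)\bigl[D+K+2v\theta_0D\bigr].
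\end{equation}
Now \eqref{res} is equivalent to $(v+\alpha)(D+K)\ge\theta_0D$. As $v+\alpha\le v(1+2\alpha)\le v\theta_0^2$, it follows that $D+K\ge D/(v\theta_0)$. Each bracket in \eqref{mix} is therefore at least $(y+2/y)D\ge2\sqrt2D$, with $y=K/D$ in the first and $y=1/(v\theta_0)$ in the second. This is a contradiction.

\emph{Case 2: $\delta>\frac14$.} By \eqref{full} and $K<2D$, we have $G\ge\alpha t\ge\alpha s$. So $(1+\alpha)s=D+K+G$ implies $s\ge D+K$, and \eqref{full} then gives $\alpha(D+K)\le\alpha s\le K/6$. Since $\frac12-\delta<\delta$, concavity gives $Q_1(\frac12-\delta)\ge(\frac12-\delta)s/\delta$. Hence
\[
W\ge\frac{s}{2\delta}-\Bigl(\frac12-\delta\Bigr)c_H
=K+\frac{s-K}{2\delta}\ge K+\frac{D}{2\delta}.
\]
By \eqref{res} and $1/\theta_0\ge1-\alpha$,
\[
\frac1{2\delta}\ge\frac{(1-\alpha)(D+K)}{K}\ge\frac DK+\frac56.
\]
Thus $W\ge K+D^2/K+\frac56D\ge\frac{17}{6}D>2\sqrt2D$, where the last step is $289>288$. This is again a contradiction.
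\end{IEEEproof}

\subsection{Tightness and Comparison with the Single Mechanisms}
For $\alpha=0$, equality in Case 1 requires $v=1/\sqrt2$, which indicates the worst instance. To verify it, we bound the welfare of all equilibria, including unstable ones and those in which only part of a type participates.

\begin{lemma}\label{upper}
Let $\alpha=0$, and consider an equilibrium with flow $x$ and welfare $w$.
\begin{itemize}
\item If $x=0$, then $w\le Q_1(1)$.
\item If $x>0$ and $h(x)>0$, then $x\le\frac12$ and $w\le Q(x,\frac12)-xc_H$.
\item If $x>0$ and $h(x)\le0$, then $a<1$ and $w\le\overline Q-c_H/2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Payments cancel, so $w$ is the content value enjoyed by type 2 minus the total travel cost. This gives the first claim.

Let $x>0$. A type-1 user on $H$ would need $(b-x)h(x)/b\ge c_H$, and hence $x<b$ and $h(x)>c_H$. By \eqref{gap} nobody would then use $L$, contradicting $x<b$. So only type 2 uses $H$.

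If $h(x)>0$, type 1 has negative payoff on $L$ and does not participate. Then $b\le\frac12$ and $w\le2bQ(x,b)-xc_H\le Q(x,\frac12)-xc_H$.

If $h(x)\le0$, then \eqref{gap} for the users on $H$ gives $2(1-a)Q(x,b)\ge c_H$. So $a<1$ and $0\le2aQ(x,b)\le2Q(x,b)-c_H$. Before payments, a type-2 user thus obtains at most $2\overline Q-c_H$, whatever she does, and a type-1 user obtains zero. Since type 2 has mass $\frac12$, the last claim follows.
\end{IEEEproof}

\begin{proposition}\label{tight}
In the model of Section~\ref{model}, which allows $\theta_1=0$,
\[
PoA_{ag}=\frac{8-2\sqrt2}{7},\qquad PoA_g=PoA_a=\frac12.
\]
\end{proposition}
\begin{IEEEproof}
The lower bounds are Theorem~\ref{main} and \eqref{base}. For the upper bounds we take $\alpha=0$ throughout.

For the combined mechanism, let $c_H=1$ and $\delta=(2-\sqrt2)/4$. Let $Q_1$ interpolate linearly between
\[
(0,0),\qquad(\delta,\tfrac12),\qquad(1-\delta,1),\qquad(1,1).
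\]
Its slopes are $2+\sqrt2$, $1/\sqrt2$ and $0$, so it is nondecreasing and concave. Here $\overline Q=\frac32$, so $Q_1(1)=\overline Q-c_H/2=1$. The concave function $Q(x,\frac12)-x$ has slope $1+1/\sqrt2$ to the left of $\delta$ and slope $-1$ just to its right. Its maximum is therefore
\[
Q(\delta,\tfrac12)-\delta=\frac12+\Bigl(1-\frac{\sqrt2}{4}\Bigr)-\delta=1.
\]
Lemma~\ref{upper} gives $SW_{ag}\le1$, while $SW^*\ge SW(\delta)=\frac32-\delta=1+\frac1{2\sqrt2}$.

For the single mechanisms we use the instances of \cite{LCD}. With $a=1$, only the first two cases of Lemma~\ref{upper} occur. Taking $Q_1(x)=\min\{2x,1\}$ gives $SW_g\le1$ and $SW^*\ge2-c_H/2$, and we let $c_H\to0$. With $h\equiv0$, only the first and third cases occur. Taking $Q_1(x)=\min\{x/\epsilon,1\}$ with $\epsilon<\frac12$ and $c_H=2$ gives $SW_a\le1$ and $SW^*\ge2-2\epsilon$, and we let $\epsilon\to0$.
\end{IEEEproof}

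\section{Conclusion}\label{conclusion}
The efficiency guarantee of Li, Courcoubetis and Duan follows from the identity \eqref{identity}, the welfare of three elementary designs, and the inequality of arithmetic and geometric means. For two paths with fixed costs, two types of equal mass and nondecreasing concave content, this argument gives the exact price of anarchy, $(8-2\sqrt2)/7$. We have not treated types of unequal mass or networks with more paths, and it would be interesting to find the exact constant for the combined mechanism there.

\end{document}
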